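# On the Coverage of Conformal Prediction for New Tuples

Claude

*Autonomous unpublished manuscript*

## Abstract

Many prediction targets depend on several unseen points at once, such as a link between two new users, a comparison among three new images, or a statistic of a future batch. The natural conformal rule compares the new $k$-tuple with all $k$-tuples of $n$ calibration points. These scores are not exchangeable, and existing tools bound the loss of coverage only by $k^2/n$, by $O(\sqrt{k/n})$, or by doubling the nominal level $\alpha$. This paper determines the loss. Let $\ell$ solve $\ell^\ell=n/k$. We prove that the loss never exceeds $(\ell+3)k/n$. As $k/n\to0$ with $k\ge2$, its worst-case value is $(1-\alpha+o(1))\frac kn\min\{k,\ell\}$ for exchangeable data and $(1-\alpha+o(1))\frac kn\min\{k,\ell/2\}$ for independent data. Small deterministic rank-based adjustments of the level cannot remove the factor $\ell$. We also treat leave-tuple-out calibration, and apply the results to batch prediction and regularized learning from tuples.

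## 1 Introduction

Conformal prediction turns any score into a prediction set with a finite-sample guarantee (Vovk et al. 2005; Lei et al. 2018). For one test point and $n$ calibration points, the rank of the test score is uniform in the absence of ties. The coverage is therefore within $1/(n+1)$ of its nominal value.

This argument fails when the target involves $k$ new points, as in cold-start link prediction, triplet comparison and batch inference. Calibration tuples share points with one another but never with the test tuple, so the rank is no longer uniform.

One remedy is to cut the calibration sample into $\lfloor n/k\rfloor$ disjoint blocks. This restores exchangeability, but it discards almost all tuples and makes the answer depend on an arbitrary partition. Lee, Tchetgen Tchetgen and Dobriban (2024) give a better method for monotone functions of $k$ scalar scores. They also observe that the direct extensions of conformal prediction to general functions are useful only in a narrow range of settings.

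The basic question is thus how much coverage is lost by calibrating on all tuples. One might expect $O(k/n)$, since the sample contains $n/k$ disjoint tuples. We show that this is false by an unbounded but slowly growing factor, and we find that factor with its leading constant. Our contributions are as follows.

- *Finite-sample validity for arbitrary scores.* The loss is at most $(\ell+3)k/n$, where $\ell\sim\log(n/k)/\log\log(n/k)$. The bound extends to tuples drawn from any number of groups, with no dependence on that number.
- *Exact worst-case asymptotics.* We prove matching upper and lower bounds for exchangeable data and for independent data. For long tuples the two answers differ by a factor of two. We also give a lower bound for data-dependent choices of the level.
- *Calibration without a holdout sample.* The leave-tuple-out rule satisfies a jackknife+ type guarantee for every symmetric algorithm, and has nearly nominal coverage for stable algorithms.

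## 2 Related Work

**Conformal prediction for batches and structured data.** The closest work is Lee, Tchetgen Tchetgen and Dobriban (2024). Their extension of split conformal prediction gives the worst possible score to every tuple containing a test point, which costs about $k^2/n$. Gazin et al. (2025) predict the label vector of a batch. Dobriban and Yu (2023) treat general symmetries, and Lunde, Levina and Zhu (2023) treat network data. Exact permutation arguments need the scores of tuples that mix test and calibration points, and these are unobserved in our problem.

Averaging the block p-values over all partitions is valid up to a factor of two (Rüschendorf 1982; Vovk and Wang 2020). Dunn, Wasserman and Ramdas (2023) use such averaging for hierarchical data, where Lee, Barber and Willett (2023) remove the factor. Barber and Pananjady (2025) study the coverage loss for time series. Our leave-tuple-out results adapt the tournament and stability arguments of Barber et al. (2021).

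**Kneser graphs and U-statistics.** Disjointness of tuples is described by the Kneser graph. We use its spectrum (Lovász 1979) and the spectral edge count of Alon and Chung (1988). Chau et al. (2023) study a related extremal problem, the maximum degree induced by a sparse family of sets. For independent data, our threshold is a quantile of a subsampling distribution (Politis and Romano 1994). We analyze it with the decomposition of Hoeffding (1948) and the normal approximation of Chen and Shao (2007). To our knowledge, the worst-case coverage of this threshold has not been determined before.

## 3 Preliminaries

The notation is collected in *Supplementary Material A*.

### 3.1 Prediction for new tuples

There are $J$ groups of points. Group $j$ has $n_j$ calibration points and $k_j$ test points, where $1\le k_j\le n_j$. A *tuple* consists of an ordered list of $k_j$ distinct points from each group $j$. Let $\Omega$ be the set of all tuples, $A_0$ the test tuple, and $\mathcal B$ the set of tuples formed from calibration points. Define
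$$k=\sum_j k_j,\qquad \rho=\max_j\frac{k_j}{n_j},\qquad L=\log\frac1\rho,$$
and let $\ell\ge1$ solve $\ell^\ell=1/\rho$. Then $\ell\sim L/\log L$ as $\rho\to0$. For one group we write $n=n_1$ and $N=n+k$.

Each tuple $A$ carries an observation $Z_A=(X_A,Y_A)$ and a real score $s_A$, for example the residual of a fixed predictor.

**Definition 1.** An array indexed by $\Omega$ is *exchangeable* if its law is invariant under relabeling the points within each group. The scores are *tie-free* if disjoint tuples almost surely have different scores. For one group, the scores follow the *independent model* if
$$s_{(i_1,\dots,i_k)}=F\big(\xi_{i_1},\dots,\xi_{i_k},\varepsilon_{\{i_1,\dots,i_k\}}\big),$$
where $F$ is measurable and $(\xi_i)$, $(\varepsilon_I)$ are independent families of i.i.d. variables.

The *all-tuples p-value* is
$$p=\frac1{|\mathcal B|}\sum_{B\in\mathcal B}\mathbb I[s_B\ge s_{A_0}].\tag{1}$$
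The prediction set contains the candidate values of $Y_{A_0}$ for which $p>\alpha$. Its miscoverage is $\mathbb P(p\le\alpha)$.

In asymptotic statements, $\alpha\in(0,1)$ is fixed and $\rho\to0$. Error terms are uniform in $k$ and in the law of the data unless stated otherwise.

### 3.2 Leave-tuple-out calibration and stability

Suppose the score $s(\cdot\,;D)$ is learned from $D=(Z_B)_{B\in\mathcal B}$ by an algorithm that is invariant under relabeling points. Let $D_{-B}$ be the part of $D$ that involves no point of $B$. For $\gamma\ge0$, define
$$p_\gamma=\frac1{|\mathcal B|}\sum_{B\in\mathcal B}\mathbb I\big[s(Z_B;D_{-B})+2\gamma\ge s(Z_{A_0};D_{-B})\big].$$
For $k=1$ and $\gamma=0$, this is the statistic behind cross-conformal prediction (Vovk 2015) and the jackknife+.

**Definition 2.** The algorithm is *$(\gamma,\nu)$-stable* if, for $B\in\mathcal B$,
$$\mathbb P\big(|s(Z_{A_0};D)-s(Z_{A_0};D_{-B})|>\gamma\big)\le\nu .$$

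This is the out-of-sample stability of Barber et al. (2021), except that all points of a tuple are perturbed together. Such perturbations are used by Lei, Ledent and Kloft (2020) for pairs and by Chen et al. (2023) for triplets.

## 4 Main Results

We first prove validity, then identify the worst case, and finally treat learned scores. Proofs are in *Supplementary Material B*, and the cited tools are stated in *Supplementary Material C*.

### 4.1 Finite-sample coverage bounds

Let $\pi$ be the uniform distribution on $\Omega$. For $f:\Omega\to\mathbb R$, let $Kf(A)$ be the average of $f$ over the tuples disjoint from $A$. Deleting the points of $A$ may remove nearly all tuples. The next lemma shows that averages nevertheless change very little.

**Lemma 1.** *Let $f:\Omega\to[0,1]$ have mean $u$. For all $b,x>0$ with $b\ge1-u$,*
$$\pi\Big\{Kf\le u-\rho\big((1+\rho)bx+\tfrac12\big)\Big\}\le(b^2x)^{-x}+\rho^2 .$$

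**Theorem 1.** *For every exchangeable score array and every $\alpha\in[0,1]$,*
$$\mathbb P(p\le\alpha)\le\alpha+\rho\min\{k,\ell+3\}.$$
*If the scores are tie-free, then also*
$$\mathbb P(p\le\alpha)\ge\alpha-\rho\min\{k,\ell+3\}.$$
*As $\rho\to0$, the two error terms can be replaced by $(1-\alpha+o(1))\rho\min\{k,\ell\}$ and $(\alpha+o(1))\rho\min\{k,\ell\}$, respectively.*

**Remark 1.** Calibrating at level $\alpha-\rho\min\{k,\ell+3\}$ gives coverage at least $1-\alpha$. The term $\rho k$ is the elementary overlap bound, and the term $\rho(\ell+3)$ is new. If a tuple takes one point from each of $J$ groups of size $n$, the loss is $O(\log n/(n\log\log n))$ for every $J$.

**Remark 2.** It is not necessary to enumerate $\mathcal B$. Draw $M$ calibration tuples independently and uniformly, let $I$ count those with score at least $s_{A_0}$, and use the p-value $(I+1)/(M+1)$. Given the data, the probability of miscoverage is a nonincreasing function $\psi(p)\in[0,1]$ with $\int_0^1\psi\le\alpha$. Writing $\psi$ as a mixture of indicators of intervals $[0,t]$ shows that the first bound of Theorem 1 holds unchanged.

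### 4.2 Exact worst-case coverage

In this subsection there is one group and $k\ge2$.

Consider the independent model, and let $s'$ be an independent copy of a score. Define
$$r_A=\mathbb P(s'>s_A\mid s_A)+U_A\,\mathbb P(s'=s_A\mid s_A),$$
where the $U_A$ are independent uniform variables indexed by the underlying sets. Each $r_A$ is uniform on $[0,1]$. Put $r=r_{A_0}$, and let $G(u)$ be the fraction of $B\in\mathcal B$ with $r_B\le u$. Almost surely $p\ge G(r)$, with equality unless the test score is an atom of its law.

Let $g_u$ be the $L^2$ projection of $\mathbb I[r\le u]$ onto the variables $\sum_{i\in A_0}a(\xi_i)$ with $\mathbb Ea(\xi_1)=0$. Write $\sigma_u^2=\rho\,\mathbb Eg_u^2$ and $\sigma=\sigma_\alpha$.

**Lemma 2.** *If $\sigma<\rho L^{2/3}$, then $\mathbb P(G(r)\le\alpha)=\alpha+O(\rho L^{2/3})$. Otherwise*
$$\mathbb P(G(r)\le\alpha)=\alpha+\rho\int\mathbb E[g_\alpha\mid r\in I_t]\,\mu(dt)+O(\rho L^{2/3}).$$
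*Here $I_t$ is the interval between $\alpha$ and $\alpha+t$. The positive measure $\mu$ is supported on $|t|\le\sigma L^{3/5}$, has mass $1+o(1)$, and satisfies $\int|t|^{-1}\mu(dt)=O(1/\sigma)$.*

Coverage is thus lost when the tuples near the threshold contain many points that usually produce high scores. Let $\Delta_{\rm ex}$ and $\Delta_{\rm ind}$ be the suprema of $\mathbb P(p\le\alpha)-\alpha$ over exchangeable arrays and over the independent model.

**Theorem 2.** *As $\rho=k/n\to0$, uniformly in $k\ge2$,*
$$\Delta_{\rm ex}=(1-\alpha+o(1))\,\rho\min\{k,\ell\},\qquad \Delta_{\rm ind}=(1-\alpha+o(1))\,\rho\min\{k,\ell/2\}.$$

**Remark 3.** The factor of two comes from sampling noise. In an exchangeable array, the threshold can be held inside a family of tuples of mass about $\rho$. Independent sampling moves it by about $\sqrt\rho$, so the exceptional family must be larger. Table 1 compares the available bounds.

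| Tool | Reference | Data | Bound on $\mathbb P(p\le\alpha)-\alpha$ | Sharp for all $k\ge2$ |
|---|---|---|---|---|
| Overlap counting | Lee et al. (2024) | exchangeable | $(1-\alpha)\rho k$ | × |
| Averaging p-values | Rüschendorf (1982) | exchangeable | $\alpha+O(\rho)$ | × |
| Concentration | Hoeffding (1963) | independent | $O(\sqrt\rho)$ | × |
| Kneser spectrum | Theorems 1, 2 | exchangeable | $(1-\alpha+o(1))\rho\min\{k,\ell\}$ | ✓ |
| Normal approximation | Theorem 2 | independent | $(1-\alpha+o(1))\rho\min\{k,\ell/2\}$ | ✓ |

*Table 1: Bounds for one group. The first three rows show what the cited tools give when applied to (1).*

By Theorem 1, the coverage of a fixed level varies over tie-free arrays by at most $(1+o(1))\rho\min\{k,\ell\}$. One might hope to narrow this range by estimating the bias from the data. The next result limits what such corrections can do.

**Theorem 3.** *Fix $\kappa\in(0,1]$. Let $\hat\beta$ be a deterministic function of the ordering of the calibration scores. Suppose it is invariant under relabeling points and satisfies $|\hat\beta-\alpha|\le\rho^\kappa$. As $\rho\to0$ and $k\to\infty$, there are two tie-free exchangeable arrays whose values of $\mathbb P(p\le\hat\beta)$ differ by at least*
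$$(1-o(1))\,\rho\min\{k,\kappa\ell\}.$$

**Remark 4.** Among such adjustments of size at most $\rho^{1-o(1)}$, a constant level is therefore optimal including the leading constant. Among those of size at most $\rho^\kappa$, it is optimal up to the factor $1/\kappa$.

### 4.3 Coverage bounds for leave-tuple-out calibration

We return to an arbitrary number of groups.

**Theorem 4.** *Let $(Z_A)$ be exchangeable, and let the algorithm be invariant under relabeling.*

1. *Without further assumptions, $\mathbb P(p_0\le\alpha)\le(2\alpha+\rho)/(1+\rho)$.*
2. *If the algorithm is $(\gamma,\nu)$-stable, then $\mathbb P(p_\gamma\le\alpha)\le\alpha+\rho\min\{k,\ell+3\}+2\sqrt{2\nu}$.*

**Remark 5.** For $k=1$, part 1 is the tournament bound of Barber et al. (2021). For one group and $\alpha=0$, it equals the Erdős–Ko–Rado ratio $k/(n+k)$. Part 2 needs Theorem 1 for general exchangeable arrays even when the points are independent, because learned scores depend on the whole sample.

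## 5 Applied to Batch Prediction and Tuple Learning

Let $\xi_1,\dots,\xi_{n+k}$ be i.i.d. with $k\ge2$, and let $F$ be any measurable function of $k$ points. Put $\beta=\alpha-\rho(\ell+3)$. Let $\hat q$ be the $(\lfloor\beta|\mathcal B|\rfloor+1)$-th largest value of $F$ over the calibration tuples, with $\hat q=\infty$ if $\beta<0$. The conditional miscoverage is
$$\alpha_n=\mathbb P\big(F(\xi_{n+1},\dots,\xi_{n+k})>\hat q\mid\xi_1,\dots,\xi_n\big).$$

**Corollary 1.** *We have $\mathbb E\alpha_n\le\alpha$. If $F$ has a continuous law, then $\alpha_n-\alpha=O_{\mathbb P}(\sigma+\rho\ell)$. If in addition $\sigma/(\rho\ell)\to\infty$, then $(\alpha_n-\alpha)/\sigma$ converges in law to $\mathcal N(0,1)$.*

In the last regime, finite-sample validity has no first-order cost for any $k=o(n)$. Moreover, $\sigma^2\le\rho\alpha(1-\alpha)$, and the right side is the asymptotic variance obtained with disjoint blocks.

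The worst case already occurs for the simplest batch statistic.

**Corollary 2.** *Let $k\ge\ell$ and $F=\xi_1+\dots+\xi_k$. The supremum of $\mathbb P(p\le\alpha)-\alpha$ over laws of $\xi_1$ on $\mathbb R$ is $(1-\alpha+o(1))\rho\ell/2$.*

Finally, let $w(D)\in\mathbb R^d$ minimize the average of a convex loss over the tuples of $D$, plus $\frac\lambda2\|w\|^2$.

**Corollary 3.** *Suppose $(Z_A)$ is exchangeable, $\rho\le1/2$, and both the loss and the score are $\Lambda$-Lipschitz in $w$. Then for all $\gamma>0$,*
$$\mathbb P(p_\gamma\le\alpha)\le\alpha+\rho\Big(\min\{k,\ell+3\}+\frac{6\Lambda^2}{\lambda\gamma}\Big).$$

## 6 Conclusion

Calibrating on all tuples is nearly valid whenever a tuple uses a small fraction of each group. For one group, the worst-case loss has order $(k/n)\min\{k,\ell\}$, and we identified its leading constant under exchangeability and under independence. An explicit correction gives deterministic, distribution-free prediction bounds for arbitrary functions of $k$ new points. Remaining questions are listed in *Supplementary Material D*.

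# Supplementary Material

## A. Notations

| Notation | Description |
|---|---|
| $\Omega,\ \pi$ | all tuples, and the uniform law on them |
| $A_0,\ \mathcal B$ | the test tuple, and the calibration tuples |
| $\rho,\ L,\ \ell$ | $\max_jk_j/n_j$, $\ \log(1/\rho)$, and the solution of $\ell^\ell=1/\rho$ |
| $K$ | averaging over disjoint tuples |
| $r,\ G$ | the rank transform of the test score, and the empirical distribution function of the calibration ranks |
| $g_u,\ \sigma_u^2$ | the linear projection of $\mathbb I[r\le u]$, and $\rho\,\mathbb Eg_u^2$ |
| $(t)_l$ | $t(t-1)\cdots(t-l+1)$ |
| $\Phi,\ \varphi$ | the standard normal distribution function and density |

Constants may depend on $\alpha$ and on auxiliary parameters declared fixed. We often use the following consequence of $\ell\log\ell=L$. For fixed $c,\theta>0$,
$$(c/x)^x=\rho^{\theta+o(1)}\qquad\text{when }x=(\theta+o(1))\ell.\tag{2}$$

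## B. Proofs of Main Results

### B.1 Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** The operator $K$ is a tensor product over the groups. Each factor averages over reorderings and then applies the Kneser operator of (C1). Hence $K$ is self-adjoint on $L^2(\pi)$ and acts as follows.

- It fixes the constants.
- It multiplies the centered linear functions of group $j$ by $-\rho_j$, where $\rho_j=k_j/n_j$.
- It has norm at most $\rho^2$ on the orthogonal complement of these spaces, because $(k_j)_l/(n_j)_l\le\rho^l$.

In particular,
$$\|Kh\|_2\le\rho\|h\|_2\quad\text{for every centered }h.\tag{3}$$

Let $f_j(A)=\sum_i a_i\mathbb I[i\in A]$ be the projection of $f$ onto the centered linear functions of group $j$. The sum is over the points of that group, and $\sum_ia_i=0$. Since $\operatorname{Var}f\le1/4$,
$$Kf=u-\rho g+R,\qquad g=\sum_j\frac{\rho_j}{\rho}f_j,\qquad\|R\|_2^2\le\frac{\rho^4}4.$$
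Chebyshev's inequality gives $\pi\{R\le-\rho/2\}\le\rho^2$.

Put $N_j=n_j+k_j$. For a point $i$ in group $j$, the function $\mathbb I[i\in A]$ is a constant plus a centered linear function of that group. Therefore
$$\mathbb E_\pi[f\mid i\in A]-u=\mathbb E_\pi[f_j\mid i\in A]=a_i-\frac{k_j-1}{N_j-1}a_i=\frac{n_j}{N_j-1}a_i.$$
Since $f\le1$, this gives $a_i\le(1+\rho)(1-u)\le(1+\rho)b$.

Under $\pi$, the variable $f_j$ is a sum of $k_j$ values sampled without replacement, and the groups are independent. Sampling with replacement would give variance $\frac{N_j-1}{n_j}\|f_j\|_2^2$. These variances sum to at most $(1+\rho)/4$. By (C2),
$$\pi\{g\ge(1+\rho)bx\}\le\Big(\frac e{4b^2x}\Big)^x\le(b^2x)^{-x}.$$
A union bound completes the proof. ∎

**Proof of Theorem 1.** For $A\in\Omega$, let $p(A)$ be the fraction of tuples $B$ disjoint from $A$ that satisfy $s_B\ge s_A$. By exchangeability,
$$\mathbb P(p\le\alpha)=\mathbb E\,\pi\{A:p(A)\le\alpha\}.$$
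It therefore suffices to treat a fixed array.

Given $u\in[0,1]$, choose a threshold $t$ and a function $f:\Omega\to[0,1]$ of mean $u$ that equals $1$ where $s_A>t$ and $0$ where $s_A<t$.

If $f(A)<1$, then $s_A\le t$, and so $p(A)\ge Kf(A)$. Hence
$$\pi\{p(A)\le\alpha\}\le u+\pi\{Kf\le\alpha\}.\tag{4}$$
If $f(A)>0$ and the array is tie-free, every tuple $B$ counted by $p(A)$ has $s_B>s_A\ge t$, and so $p(A)\le Kf(A)$. Hence
$$\pi\{p(A)\le\alpha\}\ge u-\pi\{Kf>\alpha\}.\tag{5}$$
Whenever a choice of $u$ below falls outside $[0,1]$, the corresponding bound is trivial.

*The overlap bound.* Let $q$ be the fraction of tuples that meet a given tuple. Then $q\le\sum_jk_j^2/N_j\le\rho k$, and $u-q\le(1-q)Kf\le u$. Letting $u$ decrease to $\alpha+(1-\alpha)q$ in (4) gives the error $(1-\alpha)\rho k$. Taking $u=\alpha(1-q)$ in (5) gives the error $\alpha\rho k$.

*The spectral bound.* Put $\delta=\rho((1+\rho)bx+1/2)$. In (4), take $u=\alpha+\delta$ and apply Lemma 1 to $f$, with $b\ge1-\alpha$. In (5), take $u=\alpha-\delta$ and apply Lemma 1 to $1-f$, with $b\ge\alpha$. In both cases the error is at most
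$$\rho\big((1+\rho)bx+\tfrac12\big)+(b^2x)^{-x}+\rho^2.\tag{6}$$

For $b=1$ and $x=\ell$, this equals $\rho(\ell+3/2+\rho(\ell+1))$. It is at most $\rho(\ell+3)$ when $\rho(\ell+1)\le1$. Otherwise $\rho(\ell+3)>1$ and there is nothing to prove.

For the asymptotic bounds, take $b=1-\alpha$ or $b=\alpha$, and $x=(1+\epsilon)\ell$ with $\epsilon>0$ fixed. By (2), the quantity (6) is $(1+\epsilon+o(1))b\rho\ell$. Let $\epsilon$ decrease to zero. ∎

### B.2 Proofs of Lemma 2 and the Upper Bounds in Theorem 2

**Proof of Lemma 2.** *Step 1: approximating $G(u)$.* Let $h_u$ be the symmetrization of $\mathbb P(r_A\le u\mid(\xi_i)_{i\in A})$, and put $a_u(\xi_1)=\mathbb E[h_u\mid\xi_1]-u$. Then $-u\le a_u\le1-u$ and $g_u=\sum_{i\in A_0}a_u(\xi_i)$. By (C3),
$$G(u)-u=W+R,\qquad W=\rho\sum_{i=1}^na_u(\xi_i),\qquad\mathbb EW^2=\sigma_u^2.$$

Here $R=\sum_{|I|\ge2}R_I$ is an orthogonal sum over sets of calibration points, and $R_I$ does not involve $\xi_i$ for $i\notin I$. For $|I|=k$ we include in $R_I$ the contribution of the noise $(\varepsilon_I,U_I)$. Given the points, these contributions are independent and centered. Their total variance is at most $1/(4\binom nk)\le\rho^k/4$. Thus $\sum_{|I|=l}\mathbb ER_I^2\le\rho^l$ for every $l\ge2$.

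Put $R^{(i)}=\sum_{I\not\ni i}R_I$. Then
$$\mathbb ER^2\le\sum_i\mathbb E(R-R^{(i)})^2\le\sum_{l\ge2}l\rho^l=O(\rho^2).$$
The summands of $W$ are bounded by $\rho$. Apply (C4), collecting all the noise in one additional independent variable. With the Cauchy–Schwarz inequality, this gives
$$\Big|\mathbb P(G(u)\le y)-\Phi\Big(\frac{y-u}{\sigma_u}\Big)\Big|\le\frac{C\rho}{\sigma_u}\quad\text{for all }y.\tag{7}$$
Bernstein's inequality for $W$ and Chebyshev's inequality for $R$ give
$$\mathbb P(|G(u)-u|\ge t)\le2\exp\Big(-\frac{ct^2}{\sigma_u^2+\rho t}\Big)+\frac{C\rho^2}{t^2}.\tag{8}$$
Projections are contractions, so
$$\|g_u-g_\alpha\|_2^2\le|u-\alpha|,\qquad|\sigma_u-\sigma|\le\sqrt{\rho|u-\alpha|}.\tag{9}$$

*Step 2: localization.* The variable $r$ is uniform and independent of $G$. Hence
$$\mathbb P(G(r)\le\alpha)-\alpha=\int_{-\alpha}^{1-\alpha}\big(\mathbb P(G(\alpha+t)\le\alpha)-\mathbb I[t\le0]\big)\,dt.\tag{10}$$
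By (8) and (9), the absolute value of the integrand is at most
$$2e^{-ct^2/\sigma^2}+2e^{-c|t|/\rho}+C\rho^2/t^2,$$
with new constants. For $w\ge\rho$, the region $|t|\ge w$ therefore contributes $O(\sigma e^{-cw^2/\sigma^2}+\rho)$. Taking $w=\rho$ shows that (10) is $O(\sigma+\rho)$. This proves the first case.

*Step 3: the main term.* Suppose $\sigma\ge\rho L^{2/3}$, and take $w=\sigma L^{3/5}$. Then $w\to0$, since $\sigma^2\le\rho/4$. The region $|t|\ge w$ contributes $O(\rho)$.

On $|t|\le w$, (9) gives $|\sigma_{\alpha+t}/\sigma-1|\le L^{-1/30}$. The integrated error in (7) is thus $O(\rho L^{3/5})$. Also, $\Phi(-t/\sigma)-\mathbb I[t\le0]$ integrates to zero over $[-w,w]$. So, up to $O(\rho L^{3/5})$, the quantity (10) equals
$$\int_{-w}^w\Big[\Phi\Big(\frac{-t}{\sigma_{\alpha+t}}\Big)-\Phi\Big(\frac{-t}{\sigma}\Big)\Big]dt=\int_{-w}^w\frac{t\,\varphi(t/\varsigma_t)}{2\varsigma_t^3}\,(\sigma_{\alpha+t}^2-\sigma^2)\,dt.$$
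This is the mean value theorem in the variance, and $\varsigma_t=(1+o(1))\sigma$ uniformly in $t$.

By the definition of the projection,
$$\sigma_{\alpha+t}^2-\sigma^2=\rho\big(2t\,\mathbb E[g_\alpha\mid r\in I_t]+\|g_{\alpha+t}-g_\alpha\|_2^2\big).$$
Set $\mu(dt)=t^2\varsigma_t^{-3}\varphi(t/\varsigma_t)\,dt$ on $[-w,w]$. The substitution $t=\sigma z$ shows that $\mu$ has the stated properties. By (9), the squared norm contributes $O(\rho)$. ∎

**Upper bounds in Theorem 2.** Theorem 1 gives the bound on $\Delta_{\rm ex}$. Its overlap part gives $\Delta_{\rm ind}\le(1-\alpha)\rho k$. Since $p\ge G(r)$ and $L^{2/3}=o(\ell)$, it remains to bound the integral in Lemma 2.

Put $b=1-\alpha$, $v=\mathbb Eg_\alpha^2\le1$, and $x=(1/2+\epsilon)\ell$ with $\epsilon>0$ fixed. The summands of $g_\alpha$ are independent, centered and at most $b$. By (C2) and (2),
$$\mathbb E(g_\alpha-bx)_+\le\int_x^\infty\Big(\frac{ev}{b^2y}\Big)^ydy\le v\,\rho^{1/2+\epsilon+o(1)}.$$
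Since $\mathbb P(r\in I_t)=|t|$,
$$\mathbb E[g_\alpha\mid r\in I_t]\le bx+|t|^{-1}\,\mathbb E(g_\alpha-bx)_+.$$
Integrate against $\mu$ and use $v/\sigma\le\rho^{-1/2}$. The result is at most $(1+o(1))bx+o(1)$. Let $\epsilon$ decrease to zero. ∎

### B.3 Proof of the Lower Bounds in Theorem 2

Fix $\theta\in(0,1)$ and put $m=\min\{k,\lfloor\theta\ell\rfloor\}$. Consider $t$ points of which $h$ are marked. Let $z_t(h)$ be the fraction of tuples with no marked point, and $\tau_t(h)$ the fraction with exactly $m$ marked points. Fix a small $c>0$, and call $h$ *regular* if $c\le z_n(h)\le1-c$.

**Lemma 3.**

(a) *For all $h$, $0\le z_n(h)-z_n(h+1)\le\rho$. A regular $h$ satisfies $c\le\rho h\le\log(1/c)$ and $n-h\ge cn$.*

(b) *For regular $h$ and $j\in\{0,m\}$,*
$$z_N(h+j)=z_n(h)(1-\rho j)+O\big(\rho(1-j/k)\big)+o(\rho).$$

(c) *For regular $h$, $\tau_N(h+m)\le(1+O(\rho L^2))\,\tau_n(h)$.*

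(d) *Let a regular number $h$ of $n$ points be marked, and fix $h'\ge c/\rho$ of the marked points. The fraction of tuples with $m$ of these points and no other marked point is at least $\rho^{\theta+o(1)}$.*

(e) *If $O(1/\rho)$ of $N$ points are marked, the fraction of tuples with more than $L$ marked points is $o(\rho)$.*

**Proof.** (a) Each of $n$ points lies in a fraction $\rho$ of the tuples. This gives the first claim. The second follows from $1-\rho h\le z_n(h)\le(1-h/n)^k$.

(b) Since $z_t(h)=(t-h)_k/(t)_k$, we have $z_N(h+j)/z_n(h)=\prod_{i=0}^{k-1}e_i$, where
$$e_i=\frac{(N-h-j-i)(n-i)}{(N-i)(n-h-i)}=1-\frac1{N-i}\Big(j-\frac{(k-j)h}{n-h-i}\Big).$$
Here $N-i=n(1+O(\rho))$, and $h/(n-h-i)=O(1/k)$ by (a). The product is therefore $1-\rho j+O(\rho(1-j/k))+O(\rho^2L^2)$.

(c) We have $\tau_t(h)=\binom km(h)_m(t-h)_{k-m}/(t)_k$. With $j=m$ in the definition of $e_i$,
$$\frac{\tau_N(h+m)}{\tau_n(h)}=\frac{(h+m)_m}{(h)_m}\prod_{i=0}^{k-m-1}e_i\prod_{i=k-m}^{k-1}\frac{n-i}{N-i}.$$
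The three factors are $1+O(\rho L^2)$, $1+O(\rho L)$, and at most $1$, respectively.

(d) The fraction equals
$$\binom km\frac{(n-h)_{k-m}}{(n)_{k-m}}\,\frac{(h')_m}{(n-k+m)_m}\ge\Big(\frac km\Big)^mz_n(h)\Big(\frac{h'}{2n}\Big)^m\ge c\Big(\frac c{2m}\Big)^m.$$
The last expression decreases in $m$, so (2) applies.

(e) With $h$ marked points, the fraction of tuples containing at least $j$ of them is at most $(kh/N)^j/j!$. Take $j=\lceil L\rceil$. ∎

**Lower bounds in Theorem 2.** Put $\kappa=1$ for exchangeable arrays and $\kappa=1/2$ for the independent model. Fix $0<\theta<\theta'<\kappa$, and let $\eta=\rho^{\theta'}$. By Lemma 3(a), there is an integer $h_0$ with
$$|z_n(h_0)-(1-\alpha-\eta)|\le\rho.$$

In the exchangeable case, mark a uniformly random set of $h_0$ of the $N$ points. In the independent case, mark each point independently with probability $h_0/N$. Let $H_A$ be the number of marked points in $A$. Let the variables $\varepsilon_A$ be independent, uniform on $(0,1)$, and indexed by the underlying sets. Define
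$$s_A=\begin{cases}2,&H_A\notin\{0,m\},\\ \varepsilon_A,&H_A=m,\\ -1,&H_A=0.\end{cases}$$

Let $h_1$ be the total number of marked points. In the independent case, Bernstein's inequality gives $|h_1-h_0|\le L/\sqrt\rho$ except with probability $o(\rho)$, and we condition on such a value of $h_1$. In both cases, Lemma 3(a) and 3(d) give, for small $\rho$ and all $0\le j\le L$,
$$1-z_n(h_1-j)=\alpha+(1+o(1))\eta,\qquad\tau_n(h_1-j)\ge3\eta.\tag{11}$$

Suppose $H_{A_0}=j\notin\{0,m\}$ and $j\le L$. Then (11) gives
$$p=1-z_n(h_1-j)-\tau_n(h_1-j)<\alpha.$$

Suppose instead that $H_{A_0}=m$. Write $z=z_n(h_1-m)$, $\tau=\tau_n(h_1-m)$ and $M=\binom nk$. Then $p=1-z-I/M$, where $I$ is uniform on $\{0,1,\dots,\tau M\}$. So $p>\alpha$ has conditional probability at most $(1-z-\alpha+1/M)/\tau$.

Combining these cases with Lemma 3(e),
$$\mathbb P(p>\alpha\mid h_1)\le z_N(h_1)+\frac{\tau_N(h_1)}{\tau}\Big(1-z-\alpha+\frac1M\Big)+o(\rho).$$
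Now use Lemma 3(c), together with $1-z-\alpha=O(\eta)$, $L^2\eta\to0$ and $1/M\le\rho^2$. The right side is at most
$$1-\alpha-\big(z-z_N(h_1)\big)+o(\rho).$$

By Lemma 3(b),
$$z-z_N(h_1)=z\rho m+O\big(\rho(1-m/k)\big)+o(\rho).$$
Either $m=k$, or $m=\lfloor\theta\ell\rfloor\to\infty$. In both cases this equals $(1-\alpha+o(1))\rho m$. Average over $h_1$ and let $\theta$ increase to $\kappa$. ∎

### B.4 Proof of Theorem 3

Fix $0<\theta<\kappa$ and $0<\epsilon<1-\alpha$, and keep $m=\min\{k,\lfloor\theta\ell\rfloor\}$. Now $m\to\infty$.

*The arrays.* Give each point one of the types $+$, $-$, $0$, and regard the first two types as marked. Let $H_+$ and $H_-$ count these types in a tuple. Partition the tuples into
$$\mathcal C_1=\{H_-=0,\ H_+\notin\{0,m\}\},\quad\mathcal C_2=\{H_-=0,\ H_+=m\},\quad\mathcal C_3=\{H_+=0,\ H_-=m\},$$
and the remainder $\mathcal C_4$.

Let the scores decrease from $\mathcal C_1$ to $\mathcal C_4$. Within each class, order the underlying sets lexicographically, using a linear order of the points in which each type is an interval. Then relabel the points uniformly at random. This gives a tie-free exchangeable array.

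Up to relabeling, the ordering of the calibration scores depends only on the calibration counts $(h_+,h_-)$. Hence $\hat\beta=\beta(h_+,h_-)$ for some function $\beta$. Among $t$ points with these counts, the fraction of tuples in $\mathcal C_1\cup\mathcal C_2$ is
$$u_t(h_+,h_-)=z_t(h_-)-z_t(h_++h_-).$$

*Choosing the counts.* Fix $h_-$ with $z_n(h_-)=1-\epsilon+O(\rho)$. As $h_+$ grows, $u_n(h_+,h_-)$ increases from $0$ to $z_n(h_-)$ in steps of at most $\rho$. So there is an $h$ with
$$u_n(h,h_-)\le\beta(h,h_-),\qquad u_n(h+1,h_-)>\beta(h+1,h_-).\tag{12}$$
Write $u=u_n(h,h_-)$, and note that $u=\alpha+O(\rho^\kappa)$.

The first array has total counts $(h+m,h_-)$. The second has total counts $(h+1,h_-+m)$. By Lemma 3(e), in either array the test tuple has at most $L$ marked points except with probability $o(\rho)$.

On that event, $\mathcal C_1\cup\mathcal C_2$ has calibration mass $\alpha+O(\rho^\kappa+\rho L)$. By Lemma 3(d), each of $\mathcal C_2$ and $\mathcal C_3$ has calibration mass at least $\rho^{\theta+o(1)}$, which is much larger than $\rho^\kappa+\rho L$. A test tuple in $\mathcal C_1$ therefore has $p\le\hat\beta$, and one in $\mathcal C_4$ has $p>\hat\beta$.

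*The first array.* A test tuple in $\mathcal C_2$ leaves the counts $(h,h_-)$, so $p\le u\le\hat\beta$ by (12). Lemma 3(b) gives
$$\mathbb P(p\le\hat\beta)\ge u_N(h+m,h_-)-o(\rho)=u+(1-\epsilon-\alpha+o(1))\rho m.$$

*The second array.* A test tuple in $\mathcal C_3$ leaves the counts $(h+1,h_-)$, so $p\ge u_n(h+1,h_-)>\hat\beta$. Lemma 3(b) gives
$$\mathbb P(p\le\hat\beta)\le u_N(h+1,h_-+m)+o(\rho)=u-(\alpha+o(1))\rho m.$$

Subtract the two bounds, and let $\epsilon\to0$ and $\theta\to\kappa$. ∎

### B.5 Proof of Theorem 4

*Part 1.* Fix the array. For disjoint tuples $A,B$, train the score on the tuples that avoid both. Let $\chi(A,B)$ indicate that $Z_B$ scores at least as high as $Z_A$. Then $\chi(A,B)+\chi(B,A)\ge1$.

Let $S$ be the set of tuples $A$ for which the average of $\chi(A,B)$ over disjoint $B$ is at most $\alpha$, and put $u=\pi(S)$. A uniformly random ordered pair of disjoint tuples has a symmetric law. Hence
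$$\langle\mathbb I_S,K\mathbb I_S\rangle\le2\,\mathbb E\big[\mathbb I_S(A)\,\mathbb I_S(B)\,\chi(A,B)\big]\le2\alpha u.$$
By (3), the left side is at least $u^2-\rho u(1-u)$. Thus $u\le(2\alpha+\rho)/(1+\rho)$. Exchangeability and invariance of the algorithm give $\mathbb P(p_0\le\alpha)=\mathbb Eu$.

*Part 2.* Let $s_A^*$ be the score of $Z_A$ after training on all tuples of $\Omega$ that are disjoint from $A$. The array $(s^*_A)$ is exchangeable. Let $p^*$ be its p-value (1).

Call $B\in\mathcal B$ bad if
$$|s_B^*-s(Z_B;D_{-B})|>\gamma\quad\text{or}\quad|s_{A_0}^*-s(Z_{A_0};D_{-B})|>\gamma.$$
The second event has probability at most $\nu$ by stability. So does the first, by exchanging $A_0$ and $B$. The fraction $Q$ of bad tuples therefore satisfies $\mathbb EQ\le2\nu$.

Every tuple that is counted by $p^*$ and is not bad is counted by $p_\gamma$. Hence $p^*\le p_\gamma+Q$. For $t>0$, Theorem 1 and Markov's inequality give
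$$\mathbb P(p_\gamma\le\alpha)\le\alpha+t+\rho\min\{k,\ell+3\}+2\nu/t.$$
Take the infimum over $t$. ∎

### B.6 Proofs of Corollaries 1–3

**Proof of Corollary 1.** The test value exceeds $\hat q$ exactly when $p\le\beta$. Theorem 1 then gives $\mathbb E\alpha_n\le\alpha$.

For a continuous law, $\alpha_n$ is the length of $\{u\in[0,1]:G(u)\le\beta\}$. Since $G$ is nondecreasing,
$$\{\alpha_n>u\}\subseteq\{G(u)\le\beta\}\subseteq\{\alpha_n\ge u\}.$$
Apply (8) and (9) at $u=\alpha\pm C(\sigma+\rho\ell)$ with $C$ large. This gives the $O_{\mathbb P}$ bound.

If $\sigma/(\rho\ell)\to\infty$, take $u=\alpha+z\sigma$ with $z$ fixed. Then $\sigma_u/\sigma\to1$ by (9), and $\mathbb P(G(u)\le\beta)\to\Phi(-z)$ by (7). ∎

**Proof of Corollary 2.** The upper bound is part of Theorem 2. For the lower bound, fix $0<\theta<1/2$ and $0<\epsilon<(1-\alpha)/2$, and put $m=\lfloor\theta\ell\rfloor\le k/2$. With $U$ uniform on $(0,1)$, let
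$$\xi=\begin{cases}1&\text{with probability }\zeta/k,\\ U-m&\text{with probability }\epsilon/k,\\ 0&\text{otherwise.}\end{cases}$$

Let $s$ be the sum of $k$ independent copies, and put $u_1=\mathbb P(s\ge1)$ and $u_2=\mathbb P(s>0)$. Both are continuous in $\zeta$, and
$$1-e^{-\zeta}-\epsilon\le u_1\le u_2\le\zeta.$$
We can therefore choose $\zeta\in[\alpha,\log(2/(1-\alpha))]$ with $(u_1+u_2)/2=\alpha$.

If the sum has exactly $m$ ones and one negative term, then $0<s<1$. This gives $u_2-u_1\ge c(\zeta/m)^m=\rho^{\theta+o(1)}$ for a constant $c>0$. As $\theta<1/2$, every interval $I_t$ in Lemma 2 lies inside $(u_1,u_2)$. Hence $r\in I_t$ implies $0<s<1$.

The function $a_\alpha$ from B.2 satisfies $|a_\alpha|\le1$. A tuple containing a one and no negative term has $s\ge1$, so $a_\alpha(1)\ge1-\epsilon-\alpha$. Centering gives $a_\alpha(0)=O(1/k)$. Also $\sigma^2\ge\rho\zeta(1-\epsilon-\alpha)^2$, so the second case of Lemma 2 applies.

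Suppose $0<s<1$, with $H$ ones and $j$ negative terms. Then $j\ge1$ and $H>j(m-1)$. In particular $H\ge m$, and
$$g_\alpha\ge H\Big(1-\epsilon-\alpha-\frac1{m-1}\Big)-O(1)\ge(1-\epsilon-\alpha)m-O(1).$$
Lemma 2 yields
$$\mathbb P(G(r)\le\alpha)\ge\alpha+(1-\epsilon-\alpha-o(1))\rho m.$$

It remains to handle ties. The law of $s$ has no atom in $(0,1)$, so $p=G(r)$ there. If $s\ge1$, then $p\le G(u_1)$. If $s\le0$, then $G(r)\ge G(u_2)$. Thus $G(r)\le\alpha<p$ requires $G(u_1)>\alpha$ or $G(u_2)\le\alpha$. By (C3), these events have probability $o(\rho)$. Let $\epsilon\to0$ and $\theta\to1/2$. ∎

**Proof of Corollary 3.** By optimality of $w=w(D)$, there are subgradients $d(B)$ of the losses at $w$, for $B\in\mathcal B$, whose mean $\bar d$ equals $-\lambda w$. Each has norm at most $\Lambda$.

Let $K'$ be the operator that averages over disjoint tuples within $\mathcal B$. The objective built from $D_{-B}$ has the subgradient $K'd(B)-\bar d$ at $w$. Strong convexity gives
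$$\|w(D_{-B})-w\|\le\|K'd(B)-\bar d\|/\lambda.$$

Inequality (3) holds for $K'$ with $\rho$ replaced by $\rho/(1-\rho)\le2\rho$. Apply it to each coordinate of $d-\bar d$. This gives
$$\mathbb E\|w(D_{-B})-w\|^2\le(2\rho\Lambda/\lambda)^2$$
for uniformly random $B$, and hence for each $B$ by exchangeability. By Markov's inequality, the algorithm is $(\gamma,\nu)$-stable with $\sqrt\nu=2\rho\Lambda^2/(\lambda\gamma)$. Apply Theorem 4 and use $4\sqrt2<6$. ∎

## C. Review of the Cited Tools

**(C1) Kneser spectrum** (Lovász 1979). Let $n\ge k$. Consider the operator on functions of $k$-subsets of $\{1,\dots,n+k\}$ that averages over disjoint subsets. The function space is an orthogonal sum $E_0\oplus\dots\oplus E_k$, and the operator acts on $E_l$ as multiplication by $(-1)^l(k)_l/(n)_l$. The space $E_0$ consists of the constants. The space $E_1$ consists of the functions $A\mapsto\sum_{i\in A}a_i$ with $\sum_ia_i=0$.

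**(C2) Bennett's inequality** (Bennett 1962). Let $T$ be a sum of independent centered variables, each at most $b>0$, with total variance at most $v$. Then, for $x>0$,
$$\mathbb P(T\ge bx)\le\Big(\frac{ev}{b^2x}\Big)^x.$$
The proof uses only exponential moments. By Theorem 4 of Hoeffding (1963), the bound therefore also holds for a sum over independent groups, each sampled without replacement. In that case $v$ is computed for sampling with replacement. We also use Bernstein's form, $\mathbb P(T\ge t)\le\exp(-t^2/(2v+2bt/3))$.

**(C3) U-statistics** (Hoeffding 1948, 1963). A symmetric square-integrable function $h$ of $k$ i.i.d. variables has an orthogonal decomposition
$$h=\mathbb Eh+\sum_{l=1}^k\sum_{|I|=l}h_l(\xi_I),\qquad h_1=\mathbb E[h\mid\xi_1]-\mathbb Eh.$$
Let $v_l$ be the variance of level $l$. In the U-statistic $U_n$ on $n$ points, each term $h_l(\xi_I)$ has coefficient $\binom kl/\binom nl$. Level $l$ of $U_n$ thus has variance $v_l\binom kl/\binom nl\le v_l(k/n)^l$. If $0\le h\le1$, then
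$$\mathbb P(|U_n-\mathbb Eh|\ge t)\le2e^{-2\lfloor n/k\rfloor t^2}.$$

**(C4) Normal approximation** (Chen and Shao 2007, Theorem 2.1). Let $(X_i)$ be finitely many independent variables. Let $W=\sum_iW_i$, where $W_i$ is a centered function of $X_i$ and $\mathbb EW^2=1$. Let $R$ be any function of all the variables, and let $R^{(i)}$ be any function of $(X_j)_{j\ne i}$. Then
$$\sup_z|\mathbb P(W+R\le z)-\Phi(z)|\le6.1\sum_i\mathbb E|W_i|^3+\mathbb E|WR|+\sum_i\mathbb E|W_i(R-R^{(i)})|.$$

## D. Discussion

**Other calibration rules.** Theorem 3 concerns deterministic, rank-based, relabeling-invariant adjustments of the level. It is not a lower bound for every method. The disjoint-block rule has coverage error $O(\rho)$ on tie-free arrays, at the price of depending on a partition and of having conditional variance about $\rho\alpha(1-\alpha)$. The best trade-off between these quantities remains open.

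**Small levels and several groups.** The finite-sample bounds hold for every $\alpha$ and any number of groups. The matching constants are proved for fixed $\alpha$ and one group. We have not determined the exact loss when $\alpha$ decreases with $\rho$, or when the ratios $k_j/n_j$ differ widely.
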